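\documentclass{article}

\usepackage{fullpage}
\usepackage[english]{babel}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newcommand{\ER}{\exists\mathbb{R}}
\DeclareMathOperator{\st}{st}

\title{Trembling hand perfection is NP-hard\\ even with perfect information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Deciding whether a pure subgame perfect equilibrium of a game tree with
perfect information is extensive-form trembling hand perfect is NP-hard,
already for three players, binary moves, no chance moves and payoffs in
$\{-1,0,1\}$. For pure equilibria of perfect information games, the problem
is in P with two players, and is $\ER$-complete when the number of players
is part of the input.
\end{abstract}

\section{Introduction}

Miltersen \cite{Miltersen} showed that trembling hand perfection
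\cite{Selten} is NP-hard to verify when three players move simultaneously.
We show that the hardness reaches the games that are solved by backward
induction. Games are given as explicit finite trees with rational data, and
perfection is meant in Selten's extensive-form sense, with independent
trembles at all decision nodes.

\begin{theorem}\label{three}
For three-player games of perfect information, deciding whether a given pure
subgame perfect equilibrium is trembling hand perfect is NP-hard. This holds
even for binary trees without chance moves and with all payoffs in
$\{-1,0,1\}$.
\end{theorem}

Subgame perfection can be checked in one pass through such a tree. In the
absence of ties it coincides with trembling hand perfection. So the whole
difficulty lies in telling whether a given way of breaking ties can be
explained by small mistakes.

Unless P=NP, the number of players in Theorem~\ref{three} cannot be lowered.
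When it is unrestricted, the problem is complete for $\ER$, the class of
problems that reduce to the existential theory of the reals.

\begin{theorem}\label{two}
For two-player games of perfect information, one can decide in polynomial
time whether a given pure strategy profile is trembling hand perfect. Chance
moves, arbitrary branching and arbitrary rational payoffs are allowed.
\end{theorem}

\begin{theorem}\label{many}
For games of perfect information in which the number of players is part of
the input, deciding whether a given pure subgame perfect equilibrium is
trembling hand perfect is $\ER$-complete. Hardness holds for binary trees
without chance moves.
\end{theorem}

Miltersen's theorem was extended to other refinements by Hansen, Miltersen
and S{\o}rensen \cite{HMS}. Hansen \cite{Hansen} strengthened it to
$\ER$-completeness, for three-player games in strategic and in extensive
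form. These reductions start from the minmax value of a simultaneous-move
game and rely on the moves being hidden. For two players, NP-hardness is
known for properness in strategic form \cite{HansenLund}, and for subgame
perfection and sequentiality when only realization plans are given
\cite{GGP}. We know of no earlier hardness result for verifying trembling
hand perfection under perfect information.

For trees with perfect information, the closest work is that of Littman
{\em et al.}\ \cite{Littman} and of Hansen and S{\o}lvsten \cite{HS}. It
concerns a different problem, that of choosing an equilibrium with good
payoffs. From \cite{Littman} we take the plan of passing sets of payoff
vectors up the tree, as unions of a few basic pieces. Our basic gadget, a
player who may opt out for a fixed payoff, is the strategy $\bot$ of
\cite{Miltersen}.

With two actions at every node, perfection is the same as properness
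\cite{Myerson} in the agent normal form. Hence the hardness statements of
Theorems~\ref{three} and~\ref{many} cover that notion too. We make no claim
about perfection in the induced strategic form. We leave open whether the
three-player problem is in NP, and whether Theorem~\ref{two} extends to mixed
equilibria.

\section{Proofs}

\subsection{Infinitesimal trembles}

From now on, a {\em game} is a tree with perfect information together with a
pure profile $\sigma$, which {\em prescribes} an action at every decision
node. Chance probabilities are positive. The profile is trembling hand
perfect if and only if it is the limit of fully mixed behavior profiles
$\sigma_k$ such that, at each decision node, the prescribed action is optimal
for the mover when play continues according to $\sigma_k$ \cite{Selten}.

It is convenient to replace sequences by infinitesimals, as in
\cite{Blume,Halpern}. Let $K$ be the ordered field of real sequences modulo a
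free ultrafilter. Let $I$ be its set of infinitesimals, including $0$, and
let $I_+$ be the set of positive ones. We write $a\approx b$ if $a-b\in I$,
and $a\ll b$ if $a/b\in I$, regardless of signs. For finite $a$, the real
number infinitely close to $a$ is $\st a$. Note that $a\in I_+$ implies
$a\ll\sqrt a\in I_+$.

A {\em witness} is a fully mixed profile with probabilities in $K$,
infinitely close to $\sigma$, against which every prescribed action is
optimal. A sequence $(\sigma_k)$ as above defines a witness. Conversely,
represent a witness by a sequence and fix a real $\varepsilon>0$. Being a
fully mixed profile within $\varepsilon$ of $\sigma$, against which the
prescribed actions are optimal, is a finite list of polynomial conditions.
So some term of the sequence satisfies them all. Thus, if $S(G)$ denotes the
set of expected payoff vectors of the witnesses of $G$, then
\[
\text{$\sigma$ is trembling hand perfect}\iff S(G)\neq\emptyset .
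\]

These sets obey a recursion, since disjoint subtrees can be perturbed
separately. We identify a leaf with its payoff vector $q$, so that
$S(q)=\{q\}$. At a chance node we take the weighted Minkowski sum of the sets
of the children. If Player $i$ chooses among $G_0,\dots,G_k$ and $G_0$ is
prescribed, we get
\begin{equation}\label{rec}
\Big\{\sum_{j=0}^k t_jv^j \;:\; v^j\in S(G_j),\ \ v^j_i\le v^0_i,\ \
t_1,\dots,t_k\in I_+,\ \ \sum_{j=0}^k t_j=1\Big\}.
\end{equation}

Let $[G,H]_i$ be the game in which Player $i$ chooses between $G$, which is
prescribed, and $H$. Then
\begin{equation}\label{bin}
S([G,H]_i)=\{(1-t)v+tw : v\in S(G),\ w\in S(H),\ v_i\ge w_i,\ t\in I_+\}.
\end{equation}
We may also write $(1-t)v+tw$ as $(v+\tau w)/(1+\tau)$, where $\tau$ ranges
over $I_+$.

Both reductions use the following two gadgets. Here $0$ is the leaf that pays
zero to everybody, and in the second gadget we require $q_i=0$.
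\begin{align*}
Z_j(G)&=[0,[G,0]_j]_j, &
S(Z_j(G))&=\{\lambda v:\lambda\in I_+,\ v\in S(G),\ v_j=0\},\\
L_i(p,q)&=[[p,p+q]_i,p-q]_i, &
S(L_i(p,q))&=\{p+rq: r\in I\}.
\end{align*}
Both formulas follow from (\ref{bin}). In the first, the inner node imposes
$v_j\ge0$ and the outer node imposes $v_j\le 0$. In the second, the mover is
indifferent, and $r=(1-t')t-t'$ ranges over $I$ as $t,t'$ range over $I_+$.
We write $e_i$ for the unit vector of Player $i$.

\subsection{Three players}

To prove Theorem~\ref{three}, we reduce from the following NP-complete
problem \cite{GJ}.

\medskip\noindent
EXACT COVER: Given three-element subsets $C_1,\dots,C_n$ of
$\{1,\dots,m\}$, decide whether some of them partition $\{1,\dots,m\}$.
\medskip

We store a number as the ratio between the infinitesimal payoffs of Players 2
and 1, and use the payoff of Player 3 as working space. The {\em direction}
of a vector $v\ne0$ is $\st(v/\|v\|)$, taken up to positive multiples. A
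three-player game is {\em planar} if its prescribed play ends in the leaf $0$
and $S(G)$ consists of nonzero vectors of the form $(a,b,0)$. These vectors
are then infinitesimal. A planar game {\em represents} a finite set
$X\subset\mathbb{Q}$ if the directions that occur in $S(G)$ are exactly
$(1,x,0)$ for $x\in X$.

We first show how to project. Let $q\in\{-1,0,1\}^3$ have entries $q_i=-1$
and $q_k=1$, and let $j$ be any index with $q_j\neq0$. Put
\[
P_{q,j}(G)=Z_j\big([[G,q]_i,-q]_k\big).
\]
Suppose that $S(G)\subseteq I^3$. The inequalities at the two inner nodes
hold automatically, since a deviation pays the mover $-1$. Up to a positive
factor, these nodes turn $v\in S(G)$ into $v+rq$, where
$r=\tau-\tau'(1+\tau)$ ranges over $I$. So, up to positive factors, the
elements of $S(P_{q,j}(G))$ are exactly the vectors $v-(v_j/q_j)q$ with
$v\in S(G)$.

\begin{claim}\label{linear}
Fix $M\in SL_2(\mathbb{Z})$. By adding a constant number of nodes to a planar
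game, we obtain a planar game whose directions are the images of the old ones
under $M$, acting on the first two coordinates.
\end{claim}

\begin{proof}
Let $c=\pm1$. Apply $P_{(1,c,-1),1}$ and then $P_{(1,0,-1),3}$. Up to
positive factors, the effect is
\[
(a,b,0)\ \mapsto\ (0,b-ca,a)\ \mapsto\ (a,b-ca,0).
\]
Exchanging the roles of Players 1 and 2 gives $(a,b,0)\mapsto(a-cb,b,0)$.
These shears generate $SL_2(\mathbb{Z})$.
\end{proof}

The next claim makes the trembles commit to one of two separate alternatives.

\begin{claim}\label{bit}
There is a game that represents $\{0,1\}$.
\end{claim}

\begin{proof}
Define
\begin{align*}
A_0&=\big[[0,L_3(-e_1,e_2)]_3,\ L_3(-e_2,e_1)\big]_3,\\
A_1&=\big[[A_0,L_2(0,e_1+e_3)]_1,\ L_1(0,e_2+e_3)\big]_2 .
\end{align*}
The set $S(A_0)$ consists of the vectors $(a,b,0)$ with
\[
a=-\alpha+\beta\delta',\qquad b=-\beta+\alpha\delta,\qquad
\alpha,\beta\in I_+,\quad \delta,\delta'\in I .
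\]
By (\ref{bin}), the set $S(A_1)$ consists of the vectors
\[
v=(\theta a+\zeta,\ \theta b+\zeta',\ \zeta+\zeta'),\qquad
\theta=(1-t)(1-t'),\quad \zeta=(1-t')tr,\quad \zeta'=t'r',
\]
where $t,t'\in I_+$, and $r,r'\in I$ satisfy $r\le a$ and $r'\le(1-t)b$.

Suppose that $v_3=0$. Then $\zeta\ge0$ or $\zeta'\ge0$. In the first case,
$0\le\zeta\le r\le a=\beta\delta'-\alpha$. Hence $\alpha$, $a$, $\zeta$ and
$\zeta'=-\zeta$ are all $\ll\beta$, and $v/\beta\approx-e_2$. In the second
case, $0\le\zeta'\le r'\le b=\alpha\delta-\beta$, and in the same way
$v/\alpha\approx-e_1$.

Both cases occur. Take $\delta=\delta'\in I_+$. The choice
$(\alpha,\beta)=(\delta^3,\delta)$ gives $a>0>b$, and the choice
$(\delta,\delta^3)$ gives $b>0>a$. For either choice, pick $t\in I_+$ with
$ta/b\in I$, and put $r=a$ and $r'=(1-t)b$. Define $t'\in I_+$ by
$t'/(1-t')=-tr/r'$. Then $v_3=0$, and $\zeta$ has the sign of $a$.

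So $Z_3(A_1)$ is planar, and its directions are exactly $-e_1$ and $-e_2$.
Now apply Claim~\ref{linear} with the map $(a,b)\mapsto(-a-b,-b)$.
\end{proof}

\begin{claim}\label{product}
Let $G$ represent $X$, and let $H$ represent a set $Y$ of positive numbers.
From one copy of $G$, one copy of $H$ and a constant number of further nodes,
we can build a game that represents $XY=\{xy:x\in X,\ y\in Y\}$.
\end{claim}

\begin{proof}
Apply $(a,b)\mapsto(-b,a)$ to $H$, and then exchange the names of Players 2
and 3. Call the result $H'$. The elements of $S(H')$ have the form
$w=(-yc,0,c)$ with $c\in I_+$, and the values of $\st y$ are exactly $Y$. The
elements of $S(Z_3(G))$ have the form $v=(a,xa,0)$ with $a\in I_+$, and the
values of $\st x$ are exactly $X$.

Consider $Z_1([Z_3(G),H']_1)$. The inequality $v_1\ge w_1$ always holds. The
vector $v+\tau w$ has first coordinate zero exactly when $\tau=a/(yc)$, and
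it is then a positive multiple of $(0,xy,1)$. Every pair $x,y$ survives,
because $Z_3$ lets us shrink $v$ until $a\ll c$, which puts $\tau$ in $I_+$.
Finally, $P_{(1,0,-1),3}$ takes $(0,xy,1)$ to $(1,xy,0)$.
\end{proof}

We now give the reduction. The game $[0,-e_1]_1$ is planar, with the single
direction $-e_1$. For a positive integer $k$, we can take this direction to
$(1,k,0)$ or to $(k,1,0)$ with $O(k)$ shears. So $\{k\}$ and $\{1/k\}$ are
represented by games of size $O(k)$. A single shear adds $1$ to, or subtracts
$1$ from, all members of a represented set. By Claims~\ref{bit}
and~\ref{product}, for $k\ge 2$ the set $\{1,k\}=\{0,1\}\{k-1\}+1$ is
therefore also represented in size $O(k)$.

As in the standard reduction to SUBSET PRODUCT \cite{GJ}, let
$\pi_1,\dots,\pi_m$ be the first $m$ primes, and put
$c_j=\prod_{i\in C_j}\pi_i$. All these numbers are bounded by a polynomial in
$m$. Let
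\[
X=\prod_{j=1}^n\{1,c_j\}\cdot\prod_{i=1}^m\{1/\pi_i\}.
\]
By unique factorization, an exact cover exists if and only if $1\in X$. Using
Claim~\ref{product} and one more shear, we build in polynomial time a game
$G$ that represents $X-1$. The output of the reduction is
\[
\Gamma=Z_2\big(Z_1\big([G,L_3(-e_1,e_2)]_3\big)\big).
\]
The set $S(\Gamma)$ is nonempty if and only if
\[
(a,xa,0)+\tau(-1,\delta,0)=0
\]
for some $(a,xa,0)\in S(G)$, $\tau\in I_+$ and $\delta\in I$. This equation
says that $\tau=a$ and $\delta=-x$. So it can be satisfied if and only if
some such $x$ is infinitesimal, that is, if and only if $0\in X-1$.

The tree $\Gamma$ is binary, has no chance moves, and has payoffs in
$\{-1,0,1\}$. At every node, if all later moves are as prescribed, the mover
gets $0$ from the prescribed action and $0$ or $-1$ from the other one. So
the prescribed profile is always subgame perfect, and it is trembling hand
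perfect exactly when an exact cover exists. This proves Theorem~\ref{three}.

\subsection{Two players}

To prove Theorem~\ref{two}, we compute the sets $S$ exactly. We first check
that $\sigma$ is subgame perfect, and reject if it is not. Identify a node
$h$ with its subgame, let $p(h)\in\mathbb{Q}^2$ be its expected payoff vector
under $\sigma$, and put $D(h)=S(h)-p(h)\subseteq I^2$.

The {\em critical lines} are the two axes, and the lines spanned by the
nonzero vectors $p(h')-p(h)$, where $h'$ is a child of a decision node $h$.
Each has two {\em critical directions} $\pm d$, which we represent by
rational vectors of polynomial bit length. Let $d^\perp$ be $d$ turned
through a right angle. The {\em pieces} are the following sets:
\begin{enumerate}
\item the set $\{0\}$;
\item for each critical direction $d$, the {\em ray}
$\{\alpha d:\alpha\in I_+\}$;
\item for each critical direction $d$ and each sign, the {\em sliver}
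$\{\alpha(d\pm\eta d^\perp):\alpha,\eta\in I_+\}$;
\item for each two consecutive critical directions $d,d'$, the {\em sector}
$\{\alpha d+\beta d':\alpha,\beta\in I_+\}$.
\end{enumerate}
The number of pieces is linear in the number of nodes. A set is {\em tame} if
it is a union of pieces, and we store it as a list of them. We shall show
that every $D(h)$ is tame.

Any two pieces are disjoint or nested. So tame sets are closed under
intersection, and a tame set that meets a sliver contains it. A piece
contains every positive multiple of one of its elements, as long as that
multiple lies in $I^2$. Finally, let $\ell$ be a nonzero real linear form
that vanishes on a critical line. Inspecting the list gives
\begin{equation}\label{onto}
\text{$\ell$ maps each piece onto $\{0\}$, onto $I_+$, or onto $-I_+$.}
\end{equation}
For a sliver along the kernel of $\ell$, this is seen by taking
$\alpha=\eta$.

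\begin{claim}\label{sum}
If $A$ and $B$ are tame, then $A+B$ is tame and can be computed in polynomial
time.
\end{claim}

\begin{proof}
We may assume that $A$ and $B$ are nonzero pieces. For $\eta\in I_+$, give a
ray the generator $d$, a sliver the generators $d$ and $d\pm\eta d^\perp$
(with its own sign), and a sector the generators $d$ and $d'$. Let $C_\eta$
be the set of combinations of all the generators of $A$ and $B$, with
strictly positive coefficients in $K$. These cones increase with $\eta$. We
claim that
\[
A+B=I^2\cap\bigcup_{\eta\in I_+}C_\eta .
\]
The inclusion $\subseteq$ is clear. Conversely, let $v\in I^2\cap C_\eta$,
and enlarge $\eta$ so that $\|v\|\ll\eta^2$. Take a positive
$\delta\ll\eta^2$ smaller than all coefficients in a representation of $v$,
and subtract $\delta$ times each generator from $v$. By Carath\'eodory's
theorem, the remainder is a nonnegative combination of linearly independent
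generators. A nonzero determinant of two generators is a real polynomial in
$\eta$ of degree at most two. So the new coefficients are infinitesimal, by
Cramer's rule. Thus $v$ is a combination of all the generators with
coefficients in $I_+$, and $v\in A+B$.

Cut $K^2$ along the half-lines through $d$ and $d\pm\eta d^\perp$, for all
critical directions $d$. The parts are the origin, open half-lines and open
angles. The cone $C_\eta$ is relatively open and is generated by some of
these half-lines, so it is a union of parts. To see whether it contains a
given part, test one point of that part. This is a linear feasibility problem
of constant size. It is decided in polynomial time by the signs of rational
polynomials in $\eta$, and these signs are the same for all $\eta\in I_+$.
As $\eta$ ranges over $I_+$, each part, intersected with $I^2$, sweeps out a
piece.
\end{proof}

For subsets $A,B$ of the half-plane $v_1>0$, define
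\[
A\oplus B=\{a+b: a\in A,\ b\in B,\ b_1\ll a_1\}.
\]

\begin{claim}\label{osum}
If $A$ and $B$ are tame subsets of this half-plane, then $A\oplus B$ is tame
and can be computed in polynomial time.
\end{claim}

\begin{proof}
We may assume that $A$ and $B$ are pieces. Let $\Lambda$ and $\Lambda'$ be
their sets of slopes $v_2/v_1$. Let $\Omega$ be the set of positive infinite
elements of $K$. Each of $\Lambda,\Lambda'$ has one of the forms $\{s\}$,
$s\pm I_+$, $\pm\Omega$ or $(s',s)$, where the endpoints are critical slopes,
and an interval may be unbounded. Let $N$ be the set of $v\in I^2$ with
$v_1>0$ whose slope satisfies one of the following:
\begin{enumerate}
\item it is infinitely close to an element of $\Lambda$;
\item it is above an element of $\Lambda$, and $\Omega\subseteq\Lambda'$;
\item it is below an element of $\Lambda$, and $-\Omega\subseteq\Lambda'$.
\end{enumerate}
For each form of $\Lambda$, this is a tame set that can be read off directly.
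By Claim~\ref{sum}, it suffices to show that $A\oplus B=(A+B)\cap N$.

An element of $A\oplus B$ has slope $(1-\tau)\lambda+\tau\lambda'$, with
$\lambda\in\Lambda$, $\lambda'\in\Lambda'$ and $\tau\in I_+$. The case
$\lambda'=\lambda$ is trivial, so by symmetry assume $\lambda'>\lambda$. If
$\lambda'\in\Omega$, condition 2 holds. Otherwise, either $\lambda$ and
$\lambda'$ are finite and the slope is $\approx\lambda$, or both $\lambda$
and the slope lie in $-\Omega\subseteq\Lambda$. In both cases condition 1
holds.

Conversely, let $v=a+b\in N$, with $a\in A$ and $b\in B$. Suppose first that
$v\in A$. Either $A$ is open, or it is a ray and $b$ is parallel to it. So
$v-\tau b\in A$ for all sufficiently small $\tau\in I_+$, and
$v=(v-\tau b)+\tau b\in A\oplus B$.

If $v\notin A$, we may assume by symmetry that its slope $\rho$ is above all
of $\Lambda$. The slope of $b$ is then above $\rho$. It suffices to find
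$\lambda\in\Lambda$ and $\lambda'\in\Lambda'$ with
\[
v_1\lambda\in I\qquad\text{and}\qquad
\tau:=\frac{\rho-\lambda}{\lambda'-\lambda}\in I_+ ,
\]
since then $v=(1-\tau)v_1(1,\lambda)+\tau v_1(1,\lambda')$, with both terms
in $I^2$. If $\Omega\subseteq\Lambda'$, use (\ref{onto}) to choose $\lambda$
with $v_1(1,\lambda)\in A$, and take $\lambda'$ large enough. Otherwise
condition 1 holds, so $\rho\approx\lambda$ for some $\lambda\in\Lambda$, and
$v_1\lambda\in I$. As $\rho$ is above $\Lambda$, the set $\Lambda$ is
$\{s\}$, $s-I_+$ or $(s',s)$, with $\lambda\le s\le\rho$. Since $\Lambda'$
has an element above $s$, it either has one that exceeds $s$ by a positive
real, or it contains $s+I_+$. In both cases we can choose
$\lambda'\ge s+\sqrt{\rho-\lambda}$, which gives $\tau\in I_+$.
\end{proof}

We now work up the tree. At a leaf, $D(h)=\{0\}$. Tame sets are invariant
under positive real scaling, so at a chance node $D(h)$ is the sum of the
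sets of the children, and Claim~\ref{sum} applies.

By symmetry, it remains to treat a node $h$ of Player 1. Let $h_0$ be the
prescribed child, let $h_1,\dots,h_k$ be the others, and assume that all
$D(h_j)$ are tame. For $j\ge1$ put
\[
q^j=p(h_j)-p(h),\qquad Y_j=q^j+D(h_j),\qquad
F_j=\{tz: t\in I_+,\ z\in Y_j\}.
\]
Subgame perfection gives $q^j_1\le0$.

Each $F_j$ is tame and easily computed. If $q^j=0$, then $F_j=D(h_j)$. If
$q=q^j\ne0$, let $\ell$ be the linear form with $\ell(q)=0$ and
$\ell(q^\perp)=1$. Consider the ray through $q$ and its two slivers. Then
$F_j$ is the union of those of the three on which $\ell$ has a sign that it
also takes on $D(h_j)$. The inclusion of $F_j$ in this union is clear. For
the converse, let $\eta\in I$ have such a sign, possibly zero. By
(\ref{onto}), $D(h_j)$ contains some $w=\gamma q+\eta q^\perp$. So $Y_j$
contains $q+w/(1-\gamma)=(q+\eta q^\perp)/(1-\gamma)$, as required.

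The inequalities in (\ref{rec}) compare payoffs before they are multiplied by
the trembles. The main step is to replace them by conditions that do not
depend on scale.

\begin{claim}\label{node}
The set $D(h)$ consists of the sums $u+w^1+\dots+w^k$, with $u\in D(h_0)$ and
$w^j\in F_j$, such that
\begin{equation}\label{relaxed}
\text{for each $j$ there is $\tau_j\in I_+$ with $w^j_1\le\tau_ju_1$.}
\end{equation}
\end{claim}

\begin{proof}
By (\ref{rec}), $D(h)$ consists of the sums $t_0u'+\sum_{j\ge1} t_jz^j$ with
$u'\in D(h_0)$, $z^j\in Y_j$ and $z^j_1\le u'_1$. Such a sum has the stated
form, with $u=t_0u'$, $w^j=t_jz^j$ and $\tau_j=t_j/t_0$.

Conversely, take a sum that satisfies (\ref{relaxed}). Write $w^j=t_jz^j$,
with $t_j\in I_+$ and $z^j\in Y_j$. If $u_1=0$, then all $z^j_1\le0$, and
$u'=u/t_0$ with $t_0=1-\sum_{j\ge1}t_j$ shows that the sum is in $D(h)$. So
assume $u_1\ne0$, and fix $c=u_1-|u_1|/2$. We shall arrange that $z^j_1\le c$
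for all $j$. In doing so we keep the sum fixed, keep $u$ in $D(h_0)$, and
change $u_1$ only by a factor $\approx1$. Then $u'=u/t_0$ has $u'_1>c$, and
the sum is again in $D(h)$.

We treat the indices with $z^j_1>c$ one at a time, and drop the index from
$q^j$, $z^j$, $w^j$ and $t_j$. Since $q_1\le0$ and $c$ is infinitesimal,
$q_1=0$. If $u_1>0$, then $w_1=tz_1>0$, and $w_1\ll c$ by (\ref{relaxed}).
If $u_1<0$, then $tc<w_1<0$. In both cases $w_1$ has the sign of $c$, and
$w_1\ll c$.

If $w_2/w_1$ is finite, then $q=0$. Replace $t$ by $w_1/c\in I_+$, and
replace $z$ by $(c,cw_2/w_1)\in D(h_j)$. This leaves $w$ and $u$ unchanged.

If $w_2/w_1$ is infinite, there is $\tilde z\in Y_j$ with
\[
\tilde z_1=c,\qquad \tilde z_2w_2>0,\qquad |c|+|w_2|\ll\tilde z_2 .
\]
Indeed, if $q=0$, take $\tilde z=(c,\pm\sqrt{|c|+|w_2|})$ in the sliver that
contains $w$. If $q\neq0$, the vector $z-q\in D(h_j)$ has a first coordinate
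of the same sign as $c$. So (\ref{onto}) gives $\tilde z\in Y_j$ with
$\tilde z_1=c$, and $\tilde z_2\approx q_2\neq0$.

Let $\lambda=u_2/u_1$ if this is finite, and $\lambda=0$ otherwise. Put
\[
\tilde t=\frac{w_2-\lambda w_1}{\tilde z_2-\lambda c}.
\]
Since $w_1\ll w_2\ll\tilde z_2$ and $c\ll\tilde z_2$, we have
$\tilde t\in I_+$. Moreover,
\[
w-\tilde t\tilde z=(w_1-\tilde tc)\,(1,\lambda),\qquad w_1-\tilde tc\ll u_1 .
\]
Replace $t,z$ by $\tilde t,\tilde z$, and add $w-\tilde t\tilde z$ to $u$.
If $u$ has finite slope, this multiplies $u$ by a factor $\approx1$.
Otherwise it multiplies only $u_1$ by such a factor, and $u$ stays in the
same sliver along the vertical axis. In both cases $u$ stays in $D(h_0)$.
\end{proof}

Let the superscripts $<$, $=$, $\le$ and $>$ select the part of a set on
which the first coordinate has that relation to $0$. These parts of a tame
set are tame. The sums in Claim~\ref{node} with $u_1<0$ and those with
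$u_1=0$ form the sets
\[
D(h_0)^<+\sum_j F_j^<\qquad\text{and}\qquad D(h_0)^=+\sum_jF_j^\le ,
\]
which we compute by Claim~\ref{sum}.

For $u_1>0$, condition (\ref{relaxed}) says that each $w^j$ either lies in
$F_j^\le$, or lies in $F_j^>$ and has $w^j_1\ll u_1$. We add the terms of the
second kind to $u$, and accumulate the terms of the first kind separately.
The former additions change $u_1$ only by a factor $\approx1$, so they do not
affect the later conditions. We keep a list, without repetitions, of pairs of
pieces $(A,B)$. The union of the products $A\times B$ is the set of possible
pairs of partial sums. Initially the list contains $(A,\{0\})$ for every
piece $A\subseteq D(h_0)^>$. Step $j$ replaces each $(A,B)$ by all pairs of
pieces
\[
(A',B)\ \text{ with } A'\subseteq A\oplus F_j^>,\qquad\text{and}\qquad
(A,B')\ \text{ with } B'\subseteq B+F_j^\le .
\]
After step $k$ we take the union of the sets $A+B$. The list has at most
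quadratic length, so by Claims~\ref{sum} and~\ref{osum} this takes polynomial
time.

Thus every $D(h)$ is tame and is computed in polynomial time. We accept if
the set at the root is nonempty. This proves Theorem~\ref{two}.

\subsection{Many players}

We begin the proof of Theorem~\ref{many} with membership, which follows as in
\cite{Hansen}. Introduce a variable for the probability of each action, and
for the expected payoff of each player at each node. Polynomially many
constraints of degree at most two describe the fully mixed profiles, with
their payoffs, against which the prescribed actions are optimal. The profile
$\sigma$ is perfect if and only if it lies, with its payoffs, in the closure
of this set. B\"urgisser and Cucker \cite{BC} showed that it is in $\ER$ to
decide whether a rational point lies in the closure of a semialgebraic set
given by a quantifier-free formula with integer coefficients.

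For hardness we use Proposition 2 of Berthelsen and Hansen \cite{BH}. It
states that solvability of integer bilinear equations $x^{T}A_ky=0$ in
probability vectors $x,y$ is $\ER$-hard, even under the promise that a
solvable system has a strictly positive solution with $x=y$. Listing each
matrix with both signs shows that the following promise problem is
$\ER$-hard.

\medskip\noindent
SIMPLEX: The input is a list of integer $n\times n$ matrices $A_1,\dots,A_m$.
\begin{enumerate}
\item YES-instances: Some strictly positive probability vector $\xi$ has
$\xi^TA_k\xi\ge0$ for all $k$.
\item NO-instances: No probability vector satisfies these inequalities.
\end{enumerate}

The game has a Player 0, whose payoff is always zero, and players $R_{kj}$,
$C_{kj}$ and $T_k$ for $1\le k\le m$ and $1\le j\le n$. For $1\le i\le n$,
let $c^i$ be the vector that pays $(A_k)_{ji}$ to each $R_{kj}$, pays $1$ to
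each $C_{ki}$, and pays $0$ to everybody else. Let $g=\sum_{k,j}e_{R_{kj}}$.
Start with $G=0$, and proceed in three stages.
\begin{enumerate}
\item For each $i$, replace $G$ by $[G,L_0(c^i,g)]_0$.
\item For each pair $k,j$, replace $G$ by
$[G,\,L_0(-e_{C_{kj}},\,e_{R_{kj}}+e_{T_k})]_{R_{kj}}$.
\item For each $k$, replace $G$ by $[G,0]_{T_k}$. Then, for each pair $k,j$,
replace $G$ by $Z_{C_{kj}}(G)$.
\end{enumerate}
Every mover gets $0$ from both actions when later play is as prescribed. So
the prescribed profile is subgame perfect.

After stage 1, the elements of $S(G)$ are parametrized by $s\in I_+$,
$\delta\in I$ and a strictly positive probability vector $\xi\in K^n$, all
arbitrary. Player $C_{kj}$ gets $s\xi_j$, Player $R_{kj}$ gets
$s((A_k\xi)_j+\delta)$, and Player $T_k$ gets $0$. Stage 3 leaves $S(G)$
nonempty if and only if stage 2 can end with all coordinates $C_{kj}$ zero
and all coordinates $T_k$ nonnegative.

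In step $k,j$ of stage 2, let $t_{kj}$ be the tremble, and let $r_{kj}\in I$
be the parameter of the gadget $L_0$. Let $\theta_{kj}$ and $\theta'_{kj}$ be
the products of the factors $1-t$ over the earlier and the later steps of
this stage, respectively. Every other step merely rescales the coordinates
$R_{kj}$ and $C_{kj}$. So the inequality of Player $R_{kj}$ reads
\[
r_{kj}\le\theta_{kj}\,s\,((A_k\xi)_j+\delta),
\]
and the coordinate $C_{kj}$ ends at zero if and only if
$t_{kj}/(1-t_{kj})=\theta_{kj}s\xi_j$. These equations determine the trembles
one after another. They give $t_{kj}=s\xi_j(1+O(s))\in I_+$ and
$\theta_{kj},\theta'_{kj}=1+O(s)$, where $O(s)$ denotes a finite multiple of
$s$. The coordinate $T_k$ ends at $\sum_j\theta'_{kj}t_{kj}r_{kj}$. Taking
each $r_{kj}$ as large as allowed maximizes all these coordinates at once,
and gives $T_k$ the value
\[
s^2\big(\xi^TA_k\xi+\delta+O(s)\big).
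\]

If these values are all nonnegative, then the probability vector $\st\xi$
satisfies all the inequalities, so we do not have a NO-instance. For a
YES-instance, let $\xi$ be a strictly positive real solution, take any
$s\in I_+$, and put $\delta=\sqrt s$. Then all the values are positive. This
proves Theorem~\ref{many}.

\begin{thebibliography}{99}

\bibitem{BH}
M.~L.~T. Berthelsen and K.~A. Hansen.
On the computational complexity of decision problems about multi-player Nash
equilibria. arXiv:2001.05196, 2020.

\bibitem{Blume}
L.~Blume, A.~Brandenburger, and E.~Dekel.
Lexicographic probabilities and equilibrium refinements.
{\em Econometrica}, 59:81--98, 1991.

\bibitem{BC}
P.~B\"urgisser and F.~Cucker.
Exotic quantifiers, complexity classes, and complete problems.
{\em Foundations of Computational Mathematics}, 9:135--170, 2009.

\bibitem{GJ}
M.~R. Garey and D.~S. Johnson.
{\em Computers and Intractability}. Freeman, 1979.

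\bibitem{GGP}
N.~Gatti, M.~Gilli, and F.~Panozzo.
Further results on verification problems in extensive-form games.
Working Paper 347, Department of Economics, University of Milano-Bicocca.

\bibitem{Halpern}
J.~Y. Halpern.
A nonstandard characterization of sequential equilibrium, perfect
equilibrium, and proper equilibrium.
{\em International Journal of Game Theory}, 38:37--49, 2009.

\bibitem{Hansen}
K.~A. Hansen.
The real computational complexity of minmax value and equilibrium refinements
in multi-player games.
{\em Theory of Computing Systems}, 63:1554--1571, 2019.

\bibitem{HansenLund}
K.~A. Hansen and T.~B. Lund.
Computational complexity of proper equilibrium.
In {\em ACM Conference on Economics and Computation}, 2018.

\bibitem{HMS}
K.~A. Hansen, P.~B. Miltersen, and T.~B. S{\o}rensen.
The computational complexity of trembling hand perfection and other
equilibrium refinements.
In {\em SAGT 2010}, LNCS 6386, pages 198--209, 2010.

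\bibitem{HS}
K.~A. Hansen and S.~C. S{\o}lvsten.
Existential theory of the reals completeness of stationary Nash equilibria in
perfect information stochastic games. arXiv:2006.08314, 2020.

\bibitem{Littman}
M.~L. Littman, N.~Ravi, A.~Talwar, and M.~Zinkevich.
An efficient optimal-equilibrium algorithm for two-player game trees.
In {\em Uncertainty in Artificial Intelligence}, 2006. arXiv:1206.6855.

\bibitem{Miltersen}
P.~B. Miltersen.
Trembling hand perfection is NP-hard. arXiv:0812.0492, 2008.

\bibitem{Myerson}
R.~B. Myerson.
Refinements of the Nash equilibrium concept.
{\em International Journal of Game Theory}, 7:73--80, 1978.

\bibitem{Selten}
R.~Selten.
Reexamination of the perfectness concept for equilibrium points in extensive
games. {\em International Journal of Game Theory}, 4:25--55, 1975.

\end{thebibliography}

\end{document}
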